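# THE COMPLEXITY OF EXTERNAL TRANSITION MATRICES: NO FREE LUNCH FOR RELABELING IN LINEAR INTENTION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In-context learning (ICL) lets a language model follow relabeled demonstrations, and some relabelings are harder than others. The intention model describes a relabeling by an external transition matrix and leaves open how to measure its complexity. We study this question for models in which a task-dependent $d\times d$ matrix acts between a fixed query encoding and a fixed label read-out. Let a group $G$ permute $K$ equally likely labels transitively, and let $D$ be the least dimension of a nontrivial real representation in this action. With no restriction on weights or precision, we prove that the softmax next-token loss, averaged over $G$, is at least $\log K-5(1+\log K)\,d/D^{1/4}$. If $G$ is primitive, the least width that answers every task in $G$ correctly lies between $D^{1/4}/10$ and $D$. As a consequence, the only primitive groups that a fixed width can follow on arbitrarily many labels are modular additions combined with boundedly many linear maps. Shifts modulo a prime $p$ need width $2$, whereas all affine maps need width $\Omega(p^{1/4})$. With a constant relative margin, the exponent improves to $1/2$. Without a margin, we show that the exponent $1/2$ is false in general.

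## 1 INTRODUCTION

Large language models (LLMs) can perform a task after seeing a few input-output demonstrations (Brown et al., 2020). Changing the labels in these demonstrations tests whether a model learns from its prompt. Small models tend to keep their usual answers, while large models can follow the new labels (Wei et al., 2023).

The paper *Intention Model: A Novel Explanation for In-Context Learning*, cited below as [IM], offers a way to formalize this. Building on Xie et al. (2022), it identifies a task with a transition matrix $\theta$ on hidden states. A relabeling is an external matrix $\mathcal T$ that turns $\theta$ into $\mathcal T\theta$. Its experiments find $y\mapsto 3y+1 \pmod 5$ harder than $y\mapsto y+1 \pmod 5$, and its Sec. 5.2 asks for a quantitative measure of the complexity of external transition matrices. Its no-free-lunch theorem consists of upper bounds on error, so it does not show that any task is beyond a given model.

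Description length does not supply such a measure. An affine map modulo $p$ is determined by two demonstrations, and a matrix with real entries could store it in a single entry. The difficulty is to make matrices *carry out* all these maps using one encoding and one read-out.

Our **main contributions** are twofold. First, we prove a lower bound on next-token loss for every model with this linear structure and every distribution of permutations of balanced labels (Theorem 1). Second, for primitive groups of relabelings, we show that the required width is polynomially equivalent to a representation dimension (Theorem 2). The matrices of different tasks may be unrelated, and only their top-scoring labels need to be right. Even so, their existence forces a small exact representation of the group. For these models, the conclusions are as follows.

- **Relabeling requires scale.** Below an explicit width, a model barely improves on the loss of uniform guessing, however many demonstrations it receives.
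- **Modular addition is exceptional.** Among primitive groups on many labels, it is essentially the only one of bounded complexity (Corollary 1).
- **The gap persists for task vectors.** If the logits are linear in a task vector, with arbitrary features of the query and label, shifts need two dimensions and affine maps need $\Omega(\sqrt p)$ (Theorem 3).
- **Precision can save a polynomial factor.** Affine maps of a field with $K=2^k$ elements need width $\Omega(\sqrt K)$ at constant relative margin, but only $O(K^{0.443})$ without a margin (Theorems 4 and 5).

## 2 PRELIMINARY

**Relabeled demonstrations.** Let $\mathcal Y$ be a set of $K\ge2$ one-token labels. A query $x$ has an original answer $y(x)\in\mathcal Y$. A *label map* is a permutation $T$ of $\mathcal Y$. Demonstrations have the form $(x',Ty(x'))$, and the correct answer to $x$ becomes $Ty(x)$.

**Notation.** Logarithms are natural unless a base is shown. An average $\mathbb E_j$ over labels is uniform. Real functions on $\mathcal Y$ carry the inner product $\langle f,f'\rangle=\mathbb E_jf(j)f'(j)$. A label map acts on them orthogonally by $\pi(T)f=f\circ T^{-1}$.

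**Groups of label maps.** A group $G$ of label maps is *transitive* if it can send any label to any other. A transitive group is *primitive* if the only partitions of $\mathcal Y$ that it preserves are the single block and the partition into singletons. Every transitive group on a prime number of labels is primitive.

A distribution of label maps is *pairwise uniform* if $(Ti,Ti')$ is uniform on ordered pairs of distinct labels whenever $i\ne i'$. A uniformly random map $y\mapsto ay+b$ of a finite field, with $a\neq0$, is an example.

**Definition 1 (Representation dimensions)** *Let $G$ be transitive.*

- *$D(G)$ is the least dimension of a nonzero $G$-invariant space of mean-zero real functions on $\mathcal Y$.*
- *$r(G)$ is the least $n$ for which there are a homomorphism $\rho:G\to O(n)$ and distinct points $z_j\in\mathbb R^n$ with $\rho(T)z_j=z_{Tj}$.*

We have $D\le r$, with equality for primitive groups (Proposition 4). It is standard that a group acting transitively on ordered pairs of distinct labels is primitive and has $D=K-1$.

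## 3 SETUP OF LINEAR INTENTION MODELS

### 3.1 FORMALIZING THE COMPLEXITY OF LABEL MAPS

A *linear intention model* consists of query encodings $e_x\in\mathbb R^{d_1}$, label read-outs $u_j\in\mathbb R^{d_2}$, and a matrix $A_T\in\mathbb R^{d_2\times d_1}$ for each label map. Its scores are

$$s_T(x,j)=\langle u_j,A_Te_x\rangle. \tag{1}$$

It has *width* $d$ if $d_1,d_2\le d$. It *realizes* $T$ if $Ty(x)$ is the unique maximizer of $s_T(x,\cdot)$ for every query $x$.

**Definition 2 (Complexity)** *The complexity $h(\mathcal F)$ of a family $\mathcal F$ of label maps is the least width of a model that realizes every member of $\mathcal F$.*

The complexity does not depend on the query set, since one query per label suffices for lower bounds and $e_x$ may depend only on $y(x)$ in constructions. Any single label map can be realized with width $2$ by placing the labels on a circle. Complexity thus measures the cost of sharing an encoding and a read-out across tasks.

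To measure partial success, draw $T$ from a distribution $\mu$ and use the scores as logits. The next-token loss and the *gain* over uniform guessing are

$$\mathcal L=\mathbb E_{T,x}\left[-\log\frac{\exp s_T(x,Ty(x))}{\sum_j\exp s_T(x,j)}\right],\qquad \Gamma=\log K-\mathcal L. \tag{2}$$

### 3.2 HIDDEN MARKOV REALIZATION

Consider a hidden Markov model with $d$ states whose emissions depend only on the state. Let $b_x$ be the state distribution after reading $x$, and let $U_j=(p(j\mid h))_h$. With column-stochastic transition matrices,

$$p(j\mid x,\mathcal T\theta)=\langle U_j,\mathcal T\theta\, b_x\rangle .$$

For one-token queries, maximizing this probability is the prediction rule in Eq. 10 of [IM]. For longer queries, it is the version in which $\mathcal T$ acts only at the answer step. The expression has the form of Eq. 1, and so does any average over intentions whose weights depend only on the demonstrations.

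Thus realizing $\mathcal F$ requires at least $h(\mathcal F)$ hidden states. Conversely, if $\mathcal F$ contains the identity, then $h(\mathcal F)+1$ states suffice, with all transition and emission probabilities positive (Appendix D.4). The complexity therefore counts hidden states to within one.

### 3.3 ASSUMPTION

**Assumption 1 (Balanced labels)** *The query ranges over a finite set, $y(x)$ is uniform on $\mathcal Y$, and $T$ is independent of $x$.*

**Assumption 2 (Fixed encoding and read-out)** *The scores have the form of Eq. 1. The vectors $e_x,u_j$ do not depend on $T$, and $A_T$ does not depend on $x$.*

The vectors and matrices may be computed by arbitrary networks. We impose no bound on their norms or precision, and no relation between $A_{TT'}$ and $A_TA_{T'}$.

A model that infers its matrix from demonstrations, drawn independently of the query, cannot beat the best choice of matrix for each $T$. Our lower bounds therefore hold for every inference procedure and every number of demonstrations.

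## 4 EXPLAINING THE COMPLEXITY OF EXTERNAL TRANSITION MATRICES

### 4.1 TARGET OVERVIEW

The relevant property of $\mu$ is how thoroughly it destroys correlations between fixed features of the old and new labels. Define

$$\lambda(\mu)=\max_{f,f'}\ \mathbb E_{T\sim\mu}\big(\mathbb E_i\,f(Ti)f'(i)\big)^2, \tag{3}$$

where $f,f'$ have mean zero and norm one.

When $\lambda$ is small, the encoding is nearly uncorrelated with the read-out of the correct label. This alone does not bound the gain, because a large matrix can amplify a small correlation, and the encodings can have very different scales.

We remove the scales by adapting the sign-rank argument of Forster (2002). His argument normalizes every vector, which preserves signs but changes the loss. We instead change coordinates so that shortening only a small fraction of the vectors makes their distribution isotropic. This is done both for the encodings and for the differences of read-outs. In these coordinates, first and second moments show that no matrix can favor the correct label by much more than it favors incorrect ones.

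### 4.2 NO FREE LUNCH THEOREM FOR RELABELING

**Theorem 1 (No free lunch for relabeling)** *Under Assumptions 1 and 2, every model and every distribution $\mu$ of label maps satisfy*

$$\Gamma\le 5(1+\log K)\,(d_1d_2)^{1/2}\,\lambda(\mu)^{1/4}.$$

*If the model realizes every map in the support of $\mu$, then $d_1d_2\ge\lambda(\mu)^{-1/2}/100$.*

For a group, $\lambda$ is controlled by the smallest representation. That representation also gives a model, which yields a converse.

**Theorem 2 (Complexity of a group)** *Under Assumptions 1 and 2, let $\mu$ be uniform on a transitive group $G$, and let $D=D(G)$.*

*(i) Every model of width $d$ has $\Gamma\le5(1+\log K)\,d/D^{1/4}$. For every $\varepsilon>0$, some model of width $D$ has $\Gamma\ge\log(D+1)-\varepsilon$.*

*(ii) If $G$ is primitive, then*

$$\tfrac1{10}\,r(G)^{1/4}\le h(G)\le r(G).$$

For every transitive group, part (i) locates the width at which a gain of, say, half a nat becomes possible, up to a polynomial and a factor of $\log K$. For primitive groups, part (ii) shows that the same quantity governs perfect prediction.

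### 4.3 EXPLAINING WHICH RELABELINGS ARE CHEAP

Theorem 2 allows a classification of the primitive groups of bounded complexity.

**Corollary 1 (Bounded complexity)** *For every $d$ there is a constant $C_d$ with the following property. If $G$ is primitive, $h(G)\le d$ and $K>C_d$, then the labels can be identified with $\mathbb F_p^n$, for a prime $p$, so that*

$$G=\{y\mapsto ay+b:\ a\in H,\ b\in\mathbb F_p^n\},\qquad H\le GL_n(\mathbb F_p),\quad n\le |H|\le C_d.$$

*Conversely, every primitive group of this form has $h(G)\le2|H|$.*

For pairwise uniform maps, the lower bound extends beyond Eq. 1. The query and label may interact through any network, provided that the task enters the scores linearly.

**Theorem 3 (Intention vectors)** *Under Assumption 1, let $\mu$ be pairwise uniform, and let*

$$s_T(x,j)=\langle w_T,\phi(x,j)\rangle$$

*for arbitrary $w_T,\phi(x,j)\in\mathbb R^m$. Then*

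$$\Gamma\le4(1+\log K)\left(\frac{m^2}{K-1}\right)^{1/3}.$$

*Realizing every map in the support of $\mu$ requires $m\ge\sqrt{K-1}/23$.*

Arbitrary task-independent base logits can be included at the cost of one coordinate. Shifts need only $m=2$, using the scores $\cos(2\pi(j-y(x)-b)/p)$.

A margin improves the exponent in Theorem 2(ii) and removes the need for primitivity.

**Theorem 4 (Complexity with a margin)** *Under Assumptions 1 and 2, let $\mu$ be uniform on a transitive group $G$. Suppose that, for all $T\in G$ and all $x$, a model of width $d$ scores the correct label at least $\gamma>0$ above every other label. Put $\sigma^2=\mathbb E_{T,x}\operatorname{Var}_j s_T(x,j)$. Then*

$$d\ge\frac{\gamma}{2\sigma}\sqrt{r(G)}.$$

We call $\gamma/\sigma$ the *relative margin*.

## 5 STUDY OF CONCRETE LABEL MAPS

**Theorem 5 (Three families)**

*(a) Let $p$ be an odd prime, let $H\le\mathbb F_p^\times$, and let $G_H=\{y\mapsto ay+b:a\in H,\ b\in\mathbb F_p\}$. Then $D(G_H)=D:=|H\cup(-H)|$, and*

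$$D^{1/4}/10\le h(G_H)\le2\big\lceil\sqrt{D/2}\,\big\rceil.$$

*Relative margin $1/2$ is attained with width $O(\sqrt D\log p)$.*

*(b) The group of all permutations satisfies $\sqrt{K/6}\le h\le2\lceil\sqrt K\rceil+1$.*

*(c) For $K=2^k$, the group of all maps $y\mapsto ay+b$ of $\mathbb F_K$, with $a\ne0$, satisfies $h=O(K^{0.443})$. It is also realized with $d_2=k$ and $d_1=R(K)$. Here $R(K)$ is the least rank of a real matrix with the same signs as the $K\times K$ Sylvester–Hadamard matrix.*

**The maps $y+1$ and $3y+1$.** All powers of $y+1$ are realized with width $2$. For $p>3$, the compositions of $y+1$ and $3y+1$ form $G_H$ with $H=\langle3\rangle$. Their complexity is polynomially equivalent to the multiplicative order of $3$ modulo $p$. This order exceeds $\log_3p$, so the complexity tends to infinity.

**Few tasks can be as costly as all tasks.** At constant relative margin, the $p(p-1)$ affine maps need width $\Omega(\sqrt p)$. Without a margin requirement, that order of width already suffices for all $p!$ permutations. Part (a) also shows that Theorem 4 is sharp up to a logarithmic factor.

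**The exponents.** Part (c) shows that Theorem 2(ii) would be false with exponent $1/2$. It also gives a model whose matrix has only $R(K)\log_2K$ entries. Hence a polynomial improvement of the bound on $d_1d_2$ in Theorem 1, or on $m$ in Theorem 3, would polynomially improve Forster's bound $R(K)\ge\sqrt K$.

## 6 RELATED WORK

Task vectors and linear task operators have been found in LLMs (Hendel et al., 2023; Hernandez et al., 2024). Dong et al. (2026) and Jhingran (2026) identify rank limitations of particular task representations on bijections. Our bounds allow a matrix of full rank, together with encodings optimized for the whole family. Work on associative memory shows that $K$ associations can be stored in about $K$ parameters, up to logarithms (Nichani et al., 2025). Theorem 5(b) is in that spirit and uses standard counting and polynomial constructions (Alon et al., 1985). Counting gives only a constant bound for affine maps.

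Representations appear in networks trained on group operations (Morwani et al., 2024; Marchetti et al., 2026). They also govern linear recurrences that track a group over sequences of every length (Shikder et al., 2026). Our lower bounds assume neither a training rule nor that the matrices compose.

The closest technique is that of Forster (2002), which treats exact binary signs. The normalization in Proposition 2 is a Huber-type scatter estimator (Maronna, 1976). The link between representation dimension and mixing comes from the theory of quasirandom groups (Gowers, 2008). Earlier lower bounds for approximate linear prediction use squared loss (Kamath et al., 2020) or norm constraints (Malach & Shalev-Shwartz, 2022). Theorems 1 and 3 treat multiclass logarithmic loss with unrestricted weights.

## 7 LIMITATION

**Nonlinear use of the task** is not covered. A deep network can compute $ay+b$ with a small arithmetic circuit, so the theorems do not bound general transformers. At $K=5$ they also make no numerical prediction about the experiment in [IM].

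**The best exponent** in Theorem 2(ii) is not determined. It lies between $1/4$ and $0.443$.

**Imprimitive transitive groups** are covered by Theorem 2(i) and Theorem 4. Whether $h$ and $r$ are polynomially equivalent for them without a margin remains open.

**Partial top-one accuracy** is not bounded. A model with poor loss may still rank the correct label first on many queries.

## 8 CONCLUSION

In linear intention models, the complexity of a primitive group of label maps is polynomially equivalent to the least dimension in which the maps act as rigid motions of the labels. Well below the fourth root of that dimension, the model removes only a small fraction of the next-token loss, whatever the weights and demonstrations. This gives a quantitative answer, for such groups, to the question raised in [IM].

## A SOME PROPOSITIONS

Write $L=1+\log K$. For a vector $v$, let $\tilde v=v/\max(1,|v|)$ be its *capped* version.

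**Proposition 1.** *If $(z_k)_{k\in\mathcal Y}$ are real numbers and one of them is zero, then*

$$-\log\mathbb E_ke^{-z_k}\le\mathbb E_k\min(z_k,L).$$

Proof: Call the left side $g$. Let $S=\{k:z_k<L\}$ and $t=|S|/K>0$. The zero entry gives $g\le\log K$. Keeping only the terms in $S$ and applying Jensen's inequality gives $g\le\log(1/t)+\mathbb E[z_k\mid k\in S]$. Combine these bounds with weights $1-t$ and $t$. Since $t\log(1/t)\le1-t$, we obtain $g\le\mathbb E_k[z_k\mathbf 1_S]+(1-t)L$. ∎

**Proposition 2.** *Let $\xi\in\mathbb R^n$ be finitely supported and let $0<\eta<1$. Suppose $\Pr(\xi\notin W)>\eta$ for every linear hyperplane $W$. Then there is an invertible $B$ such that $v=B\xi$ satisfies*

$$\mathbb E\,\tilde v\tilde v^\top=(\eta/n)I.$$

*In particular, $\mathbb E|\tilde v|^4\le\mathbb E|\tilde v|^2=\eta$ and $\Pr(\tilde v\ne v)\le\eta$.*

Proof: Let $\kappa(t)=t$ for $0\le t\le1$ and $\kappa(t)=1+\log t$ for $t\ge1$. This function is continuously differentiable, with $\kappa'(t)=1/\max(1,t)$ and $\kappa(t)\ge\max(0,\log t)$. On positive definite matrices, put

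$$F(S)=\mathbb E\,\kappa(\xi^\top S\xi)-(\eta/n)\log\det S.$$

By finite support and compactness of the sphere, there are $\delta>0$ and $\eta'>\eta$ such that $\Pr(|\langle\zeta,\xi\rangle|\ge\delta)\ge\eta'$ for all unit vectors $\zeta$. Let $s_1$ be the largest eigenvalue of $S$, and take $\zeta$ to be its eigenvector. Then

$$F(S)\ge(\eta'-\eta)\log s_1+2\eta'\log\delta .$$

Also $F(S)\ge-(\eta/n)\log\det S$. On $\{F\le F(I)\}$, therefore, $s_1$ is bounded above and $\det S$ is bounded away from zero. This set is compact, so $F$ has a minimizer. At the minimizer,

$$\mathbb E\,\frac{\xi\xi^\top}{\max(1,\xi^\top S\xi)}=\frac\eta nS^{-1}.$$

Take $B=S^{1/2}$. The last assertions follow by taking traces, because $|\tilde v|\le1$ always and $|\tilde v|=1$ when $\tilde v\ne v$. ∎

**Proposition 3.** *Let $\xi$ be a random vector with $|\xi|\le1$. For every vector $a$ and every $s>0$,*

$$\mathbb E\min(\langle a,\xi\rangle,1)\le\frac{2|\mathbb E\xi|+\|\mathbb E\xi\xi^\top-sI\|_F}{s}.$$

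Proof: Put $Z=\langle a,\xi\rangle$, $\Phi=\mathbb E\min(Z,1)$ and $\delta=\|\mathbb E\xi\xi^\top-sI\|_F$. Let $\alpha$ and $\beta$ be the means of the positive and negative parts of $Z$. We may assume $\Phi>0$, so that $\alpha>\beta$ and $a\ne0$. Considering $\alpha\le1$ and $\alpha>1$ separately gives

$$\Phi\le\min(\alpha,1)-\beta\le\frac{\alpha-\beta}{\alpha}\le\frac{2\,\mathbb EZ}{\mathbb E|Z|}.$$

Since $|Z|\le|a|$, we have $\mathbb E|Z|\ge\mathbb EZ^2/|a|\ge|a|(s-\delta)$. Also $\mathbb EZ\le|a||\mathbb E\xi|$. Hence $\Phi(s-\delta)\le2|\mathbb E\xi|$. The claim follows from $\Phi\le1$. ∎

**Proposition 4.** *Let $G$ be transitive.*

*(a) The uniform distribution on $G$ has $\lambda\le1/D(G)$.*

*(b) If an invariant space $W$ of functions separates the labels, then $r(G)\le\dim W$.*

*(c) We have $D(G)\le r(G)$, with equality if $G$ is primitive.*

Proof: (a) Fix a mean-zero unit function $f'$. Let $S$ be the average over $T\in G$ of the orthogonal projection onto $\pi(T)f'$. It is positive semidefinite, has trace one, and commutes with $G$. Its top eigenspace is an invariant space of mean-zero functions, so it has dimension at least $D$. The top eigenvalue is therefore at most $1/D$. The expectation in Eq. 3 equals $\langle f,Sf\rangle$.

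(b) For any invariant $W$, define $z_j\in W$ by

$$\langle z_j,f\rangle=f(j)\quad\text{for all }f\in W. \tag{4}$$

Then $\pi(T)z_j=z_{Tj}$. These points are distinct if $W$ separates the labels.

(c) The centered coordinate functions of the points in Definition 1 span a nonzero invariant space, so $D\le r$. Now let $W$ attain $D$. The level sets of $j\mapsto z_j$ form an invariant partition with more than one block. If $G$ is primitive, the blocks are singletons, and (b) gives $r\le D$. ∎

## B PROOF OF THE NO FREE LUNCH THEOREM

### B.1 REDUCTION TO SCORE DIFFERENCES

For any scores, let $k$ be an independent uniform label and put

$$Z=s_T(x,Ty(x))-s_T(x,k).$$

Suppose $\mathbb E\min(Z,1)\le c$ holds throughout a class of models that is closed under positive scaling. Proposition 1 gives

$$\Gamma\le L\,\mathbb E\min(Z/L,1)\le Lc. \tag{5}$$

If some model in the class realizes the support of $\mu$, scale it so that $Z\ge1$ whenever $k\ne Ty(x)$. This gives

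$$c\ge1-1/K\ge1/2. \tag{6}$$

We also use the following inequality, which is checked separately for $z<0$ and $z\ge0$:

$$\min(z,1)\le\min(\omega z,1)+\mathbf 1\{\omega<1\}\qquad(0<\omega\le1). \tag{7}$$

### B.2 PROOF OF THEOREM 1

Put $N=d_1d_2$ and $\eta=N^{1/2}\lambda^{1/4}$. By Eqs. 5 and 6, it suffices to prove $\mathbb E\min(Z,1)\le5\eta$. We may assume $\eta<1/5$.

**General position.** Fix $f'$ in Eq. 3 and sum the expectation over $f$ in an orthonormal basis of the mean-zero functions. The sum is one, so $\lambda\ge1/(K-1)$. It follows that $d_1,d_2\le N<K/25$.

For fixed matrices $A_T$, the quantity $\mathbb E\min(Z,1)$ is continuous in the vectors. We may thus assume that any $d_1$ of the $e_x$ are linearly independent, and any $d_2+1$ of the $u_j$ are affinely independent.

Each query has probability at most $1/K$. So $e_x$ lies in a given linear hyperplane with probability less than $1/25$. The same holds for $v_{jk}=u_j-u_k$ with $j,k$ independent and uniform, because an affine hyperplane contains at most $d_2$ read-outs.

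**Normalization.** Apply Proposition 2 to $e_x$ and to $v_{jk}$, obtaining matrices $B_1$ and $B_2$. Replace $e_x,u_j,A_T$ by $B_1e_x$, $B_2u_j$, $B_2^{-\top}A_TB_1^{-1}$. The scores are unchanged, and now

$$\mathbb E\,\tilde e_x\tilde e_x^\top=\frac\eta{d_1}I,\qquad \mathbb E\,\tilde v_{jk}\tilde v_{jk}^\top=\frac\eta{d_2}I,\qquad\mathbb E\,\tilde v_{jk}=0.$$

The last identity holds because $\tilde v_{kj}=-\tilde v_{jk}$.

Set $j=Ty(x)$ and $\xi=\tilde v_{jk}\otimes\tilde e_x$, so that $|\xi|\le1$. For each fixed $T$, the labels $j,k$ are independent and uniform. Regarding $A_T$ as a vector, we have $\langle A_T,\xi\rangle=\omega Z$, where $0<\omega\le1$ and $\Pr(\omega<1)\le2\eta$. Apply Eq. 7, and then Proposition 3 conditionally on $T$ with $s=\eta^2/N$:

$$\mathbb E\min(Z,1)\le2\eta+\frac1s\,\mathbb E_T\Big[2\big|\mathbb E[\xi\mid T]\big|+\big\|\mathbb E[\xi\xi^\top\mid T]-sI\big\|_F\Big]. \tag{8}$$

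The matrices $A_T$ no longer appear on the right side.

**Mixing.** Let $F,F'$ be functions from $\mathcal Y$ to Euclidean spaces. Applying Eq. 3 to each pair of centered coordinates and summing gives

$$\mathbb E_T\big|\mathbb E_i\,F(Ti)\otimes F'(i)-\mathbb EF\otimes\mathbb EF'\big|^2\le\lambda\,\mathbb E|F|^2\,\mathbb E|F'|^2. \tag{9}$$

First take $F(j)=\mathbb E_k\tilde v_{jk}$ and $F'(i)=\mathbb E[\tilde e_x\mid y(x)=i]$. Both have mean square norm at most $\eta$, and $\mathbb EF=0$. Thus

$$\mathbb E_T\big|\mathbb E[\xi\mid T]\big|\le\eta\sqrt\lambda.$$

Next take $F(j)=\mathbb E_k\tilde v_{jk}\tilde v_{jk}^\top$ and $F'(i)=\mathbb E[\tilde e_x\tilde e_x^\top\mid y(x)=i]$. By the fourth-moment bound in Proposition 2, both have mean square Frobenius norm at most $\eta$. Moreover, $\mathbb EF\otimes\mathbb EF'=sI$. Thus

$$\mathbb E_T\big\|\mathbb E[\xi\xi^\top\mid T]-sI\big\|_F\le\eta\sqrt\lambda.$$

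The right side of Eq. 8 is therefore at most $2\eta+3N\sqrt\lambda/\eta=5\eta$. ∎

### B.3 PROOF OF THEOREM 2

Theorem 1 and Proposition 4(a) give the upper bound on the gain, as well as $h(G)\ge D^{1/4}/10$.

For the converse, let $W$ attain $D$ and take $z_j$ from Eq. 4. By transitivity, these vectors have equal norms, and the level sets of $j\mapsto z_j$ have equal sizes. Let $n$ be the number of level sets. The functions in $W$ are constant on each and have mean zero, so $n\ge D+1$.

Set $e_x=z_{y(x)}$, $u_j=z_j$ and $A_T=\beta\,\pi(T)|_W$ with $\beta>0$. The score $\beta\langle z_j,z_{Ty(x)}\rangle$ is maximal exactly on the level set of the correct label. As $\beta\to\infty$, the gain tends to $\log n\ge\log(D+1)$. If $G$ is primitive, the level sets are singletons, so $h(G)\le D=r(G)$. ∎

### B.4 PROOF OF COROLLARY 1

We use the theorem of Jordan (1878): for every $R$ there is $J(R)$ such that every finite subgroup of $GL_R(\mathbb C)$ has an abelian normal subgroup of index at most $J(R)$.

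Theorem 2 gives $r(G)\le R=(10d)^4$. The representation in Definition 1 is faithful, since its points are distinct. So $G$ has an abelian normal subgroup $V$ of index at most $C_d=J(R)$. As $|G|\ge K>C_d$, this subgroup is nontrivial.

The orbits of a normal subgroup form an invariant partition. Hence every nontrivial normal subgroup of $G$ is transitive. In particular $V$ is transitive, and being abelian, it acts without nontrivial stabilizers. For a prime $p$ dividing $|V|$, the elements of $V$ of order dividing $p$ form a nontrivial normal subgroup of $G$. That subgroup is transitive, so it equals $V$.

The labels are thus identified with $V\cong\mathbb F_p^n$. The stabilizer $H$ of zero acts linearly by conjugation and has order $[G:V]\le C_d$. The span of the $H$-orbit of a nonzero vector is normal in $G$, so it equals $V$. Hence $n\le|H|$.

Conversely, take the $H$-orbit of a nontrivial additive character of $\mathbb F_p^n$. Its real and imaginary parts span an invariant mean-zero space of dimension at most $2|H|$. Theorem 2 gives $h(G)\le r(G)=D(G)\le2|H|$. ∎

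## C INTENTION VECTORS AND MARGINS

### C.1 PROOF OF THEOREM 3

**A variance bound.** Let $a(T)$ be a real function of mean zero, and put $a_{ij}=\mathbb E[a\mid Ti=j]$. This array has zero row and column sums. Let $V=\mathbb E_{i,j}a_{ij}^2$ and $b(T)=\mathbb E_i\,a_{i,Ti}$. Then $\mathbb E[ab]=V$. Since $\sum_{i'\ne i,\,j'\ne j}a_{i'j'}=a_{ij}$, pairwise uniformity gives

$$\mathbb Eb^2=\frac1{K^2}\left(\frac1K+\frac1{K(K-1)}\right)\sum_{i,j}a_{ij}^2=\frac V{K-1}.$$

Cauchy–Schwarz yields $V\le\mathbb Ea^2/(K-1)$. Summing over centered coordinates, every vector-valued function $a$ satisfies

$$\mathbb E_{i,j}\big|\mathbb E[a\mid Ti=j]-\mathbb Ea\big|^2\le\frac{\mathbb E|a|^2}{K-1}. \tag{10}$$

**Normalization.** Put $\eta=(m^2/(K-1))^{1/3}$. We show that $\mathbb E\min(Z,1)\le4\eta$. We may assume $\eta<1/4$, so that $m<K/8$. By continuity, assume that any $m$ of the $w_T$ are linearly independent. Each $T$ has probability at most $1/K$, so Proposition 2 applies to $w_T$.

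Change coordinates and compensate in $\phi$, so that $\mathbb E\tilde w_T\tilde w_T^\top=sI$ with $s=\eta/m$. By Eq. 7, replacing $w_T$ by $\tilde w_T$ lowers $\mathbb E\min(Z,1)$ by at most $\eta$. Define

$$M_{ij}=\mathbb E[\tilde w_T\mid Ti=j]-\mathbb E\tilde w_T,\qquad\Delta_{ij}=\mathbb E[\tilde w_T\tilde w_T^\top\mid Ti=j]-sI.$$

By Eq. 10, both $\mathbb E_{i,j}|M_{ij}|$ and $\mathbb E_{i,j}\|\Delta_{ij}\|_F$ are at most $\sqrt{\eta/(K-1)}$.

**Pairing labels.** Fix $x$ and put $i=y(x)$. The labels $j=Ti$ and $k$ are independent and uniform. Average the contributions of $(j,k)$ and $(k,j)$. The result is $\mathbb E\min(\langle a,\xi\rangle,1)$ with $a=\phi(x,j)-\phi(x,k)$. Here $\xi$ is an equal mixture of $\tilde w_T$ conditioned on $Ti=j$ and $-\tilde w_T$ conditioned on $Ti=k$. Proposition 3 bounds it by

$$\frac1s\Big(|M_{ij}|+|M_{ik}|+\tfrac12\|\Delta_{ij}\|_F+\tfrac12\|\Delta_{ik}\|_F\Big).$$

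Averaging over $x,j,k$ gives

$$\mathbb E\min(Z,1)\le\eta+\frac{3m}\eta\sqrt{\frac\eta{K-1}}=4\eta.$$

Eq. 5 gives the bound on the gain. If the support of $\mu$ is realized, Eq. 6 gives $m^2\ge(K-1)/512$, and $\sqrt{512}<23$. ∎

### C.2 PROOF OF THEOREM 4

Center the $u_j$, and replace $e_x$ by $e_i=\mathbb E[e_x\mid y(x)=i]$. The margin is preserved, and the new scores satisfy $\mathbb E_{T,i,j}s_T(i,j)^2\le\sigma^2$.

Choose orthonormal bases $(\varphi_a)$ and $(\psi_b)$ for the spans of the coordinate functions of $u$ and $e$. Each has at most $d$ elements. In these bases,

$$s_T(i,j)=\sum_{a,b}A_T^{ab}\varphi_a(j)\psi_b(i),\qquad\mathbb E_T\|A_T\|_F^2\le\sigma^2.$$

Let $P$ be the orthogonal projection onto the span of the $\varphi_a$. Put

$$Q=\mathbb E_T\,\pi(T)^{-1}P\pi(T),\qquad t=\frac{\gamma^2}{4d\sigma^2}.$$

The operator $Q$ is positive semidefinite, commutes with $G$, and has trace at most $d$. Its eigenspaces with eigenvalue at least $t$ span an invariant space $W$ of dimension at most $d/t=4d^2\sigma^2/\gamma^2$. By Proposition 4(b), it suffices to show that $W$ separates the labels.

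Suppose that $W$ does not separate $j_0\ne k_0$. Let $(j,k)$ be uniform on the $G$-orbit of $(j_0,k_0)$, and define

$$(\Lambda f)(j)=f(j)-\mathbb E[f(k)\mid j].$$

The operator $\Lambda$ commutes with $G$ and vanishes on $W$. Both $j$ and $k$ are uniform, so $\|\Lambda\|\le2$. Thus $\Lambda^*\psi_b$ lies in $W^\perp$ and has norm at most $2$. Consequently,

$$\mathbb E_T\sum_{a,b}\langle\Lambda\varphi_a,\pi(T)\psi_b\rangle^2=\sum_b\langle\Lambda^*\psi_b,Q\Lambda^*\psi_b\rangle<4td.$$

Draw $T$ independently of $(j,k)$ and set $i=T^{-1}j$. The margin condition and Cauchy–Schwarz give

$$\gamma\le\mathbb E[s_T(i,j)-s_T(i,k)]=\mathbb E_T\sum_{a,b}A_T^{ab}\langle\Lambda\varphi_a,\pi(T)\psi_b\rangle<2\sigma\sqrt{td}=\gamma.$$

This is a contradiction. ∎

## D CONSTRUCTIONS

Sections D.1–D.3 prove Theorem 5. In them, a query is identified with its original label $i$.

### D.1 AFFINE MAPS MODULO A PRIME

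A translation-invariant space of complex functions on $\mathbb F_p$ is spanned by additive characters. It is the complexification of a real $G_H$-invariant mean-zero space exactly when its frequencies are nonzero and closed under negation and multiplication by $H$. Hence $D=|H\cup(-H)|$. The lower bound follows from Theorem 2.

Let $g$ generate the cyclic group $H\cup(-H)$, and put $M=\lceil\sqrt{D/2}\rceil$. Since $g^{D/2}=-1$, every $a\in H$ equals $\pm g^{\alpha+M\beta}$ for some $0\le\alpha,\beta<M$.

Let $e_i$ list the cosine and sine of $2\pi g^\alpha i/p$ for all $\alpha<M$. Let $u_j$ list those of $2\pi g^{-M\beta}j/p$ for all $\beta<M$. For $Ti=ai+b$, the addition formulas show that

$$s_T(i,j)=\cos\big(2\pi g^{-M\beta}(j-ai-b)/p\big)$$

has the form of Eq. 1 with width $2M$. Its unique maximizer is $j=Ti$.

To obtain a margin, draw $q=\lceil8\log p\rceil$ independent uniform elements $t_1,\dots,t_q\in\mathbb F_p$. For each $z\ne0$, Hoeffding's inequality gives

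$$\Pr\Big(\tfrac1q\textstyle\sum_l\cos(2\pi t_lz/p)>\tfrac12\Big)\le e^{-q/8}\le1/p.$$

Some choice therefore avoids this event for every $z\ne0$. Average $q$ copies of the construction, multiplying all frequencies in copy $l$ by $t_l$. The width is $2Mq$, the margin is at least $1/2$, and $\sigma\le1$. ∎

### D.2 ALL PERMUTATIONS

Put $M=\lceil\sqrt K\rceil$ and place the labels in distinct cells of an $M\times M$ grid. Let $u_j\in\mathbb R^{2M}$ indicate the row and the column of $j$. Choose distinct reals $t_i$ and put $e_i=(1,t_i,\dots,t_i^{2M})$. For each row or column $\ell$, the polynomial

$$q_\ell(t)=-\prod_{i:\,Ti\in\ell}(t-t_i)^2$$

has degree at most $2M$. Use these polynomials' coefficients as the rows of $A_T$. The score is $q_{\mathrm{row}(j)}(t_i)+q_{\mathrm{col}(j)}(t_i)$. It is zero for $j=Ti$ and negative otherwise.

For the lower bound, fix the vectors of a model of width $d$. The equations $\langle u_j-u_k,Ae_i\rangle=0$ define fewer than $K^3$ hyperplanes in the space of matrices, which has dimension at most $d^2$. They cut it into at most $K^{3d^2}$ open regions, and the predictions are constant on each region. The matrices realizing a given permutation form an open set, so each realized permutation occupies its own region. Hence $K^{3d^2}\ge K!\ge K^{K/2}$, which gives $d^2\ge K/6$. ∎

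### D.3 AFFINE MAPS IN CHARACTERISTIC TWO

Let $\chi(z)=(-1)^{\operatorname{Tr}z}$ on $\mathbb F_K$. Suppose we have sets $\mathcal S,\mathcal B\subseteq\mathbb F_K$ and a real function space $\mathcal E$ with two properties.

1. For every $\alpha\in\mathcal S$, some $f_\alpha\in\mathcal E$ has $\operatorname{sign}f_\alpha(i)=\chi(\alpha i)$ for all $i$.
2. For every $a\ne0$, the set $\mathcal B_a=\{\beta\in\mathcal B:a\beta\in\mathcal S\}$ spans $\mathbb F_K$ over $\mathbb F_2$.

For $Ti=ai+b$, set

$$s_T(i,j)=\sum_{\beta\in\mathcal B_a}\chi(\beta b)\,f_{a\beta}(i)\,\chi(\beta j)=\sum_{\beta\in\mathcal B_a}|f_{a\beta}(i)|\,\chi\big(\beta(j+Ti)\big).$$

This has the form of Eq. 1 with $d_1=\dim\mathcal E$ and $d_2=|\mathcal B|$. The trace form is nondegenerate, so by property 2 all terms are positive exactly when $j=Ti$. Thus $T$ is realized.

Taking $\mathcal S=\mathbb F_K$ and $\mathcal B$ a basis gives $d_1=R(K)$ and $d_2=k$, because $(\chi(\alpha i))_{\alpha,i}$ is the Sylvester–Hadamard matrix up to reordering.

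For the bound on $h$, we use the folklore estimate $R(4^t)\le3^t$. To prove it, let $\nu=(1,1,1,-1)$. Each row of the $4\times4$ Hadamard matrix has inner product $\pm2$ with $\nu$. Projecting a row onto $\nu^\perp$ changes each entry by $1/2$ and so preserves its signs. This gives $R(4)\le3$, and tensor powers give the estimate.

For large $k$, put $t=\lceil k/\log_212\rceil$, so that $k/2\le2t\le k$. Choose $\mathbb F_2$-subspaces $S_1,S_2$ of dimension $2t$ with $S_1+S_2=\mathbb F_K$, and put $\mathcal S=S_1\cup S_2$. The characters with frequencies in $S_l$ factor through a quotient isomorphic to $\mathbb F_2^{2t}$. Property 1 therefore holds with $\dim\mathcal E\le2\cdot3^t$.

Form $\mathcal B$ from $(2k+1)2^{k-2t+1}$ independent uniform elements. Fix $a\ne0$, an index $l$, and a hyperplane $S'$ of $S_l$. The probability that $a\mathcal B$ misses $S_l\setminus S'$ is at most $e^{-(2k+1)}$. There are fewer than $2^{2k+1}$ such triples. So for some choice of $\mathcal B$, the set $a\mathcal B\cap S_l$ spans $S_l$ for all $a\neq 0$ and both $l$. This gives property 2.

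Both dimensions are $O(kK^{\log3/\log12})$, and $\log3/\log12<0.443$. ∎

### D.4 POSITIVE HIDDEN MARKOV MODELS

Suppose a model of width $d$ realizes a family containing the identity. Pad it so that $d_1=d_2=d$. Realization is an open condition, so we may assume that $A_{\mathrm{id}}$ is invertible.

Identify $\mathbb R^d$ with the sum-zero hyperplane of $\mathbb R^{d+1}$. Let $\Pi$ be the orthogonal projection onto it, let $\nu$ be the uniform probability vector, and put $\bar u=\mathbb E_ju_j$. Define $M(A)=\nu\mathbf 1^\top+\varepsilon A\Pi$ and

$$b_x=\nu+\varepsilon e_x,\qquad\theta=M(A_{\mathrm{id}}),\qquad\mathcal T_T=M(A_TA_{\mathrm{id}}^{-1}),\qquad U_j=\tfrac1K\mathbf 1+\varepsilon(u_j-\bar u).$$

For small $\varepsilon>0$, these are strictly positive state distributions, transition matrices and emission probabilities. The matrix $\theta$ alone predicts the original answer, and

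$$\langle U_j,\mathcal T_T\theta\,b_x\rangle=\tfrac1K+\varepsilon^4\langle u_j-\bar u,A_Te_x\rangle.$$

The unique maximizer is $Ty(x)$. ∎
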